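# A generic anchor makes bounded incremental proximal and stochastic subgradient sequences converge on subanalytic Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the anchored proximal point algorithm (PPA) for an average of locally Lipschitz subanalytic functions on $\mathbb R^d$, which need not be convex or smooth. Each step uses a resolvent or a subgradient of one summand, chosen cyclically or at random. Let the steps $\beta_n$ decrease to zero with divergent sum, let $\beta_n\log n\to0$ in the random case, and let the errors have a prescribed bound $o(\beta_n)$. We show that the regularization parameters $\alpha_n$ can be chosen so that, for almost every anchor, bounded iterates converge to a single critical point (almost surely in the random case). Under cyclic selection, the effect of splitting is controlled once $\alpha_n\ge\beta_n^{2-\varepsilon}$ for some $\varepsilon>0$. An example shows that convergence can fail for $\alpha_n=\beta_n^2$, and also without the anchor.

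**Keywords** Proximal point algorithm · Stochastic subgradient method · Regularization parameters · Nonsummable errors · O-minimal structure

## 1 Introduction

Let $\mathbb R^d$ carry its usual scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Clarke subdifferential $\partial h(x)$ of a locally Lipschitz function $h$ is the convex hull of the limits of gradients of $h$ at points tending to $x$. For $\beta>0$, the resolvent $J_\beta^{\partial h}=(I+\beta\partial h)^{-1}$ may be multivalued. Its value at $x$ contains every local minimizer of $h+\|\cdot-x\|^2/(2\beta)$.

We call $h$ *tame* if it is locally Lipschitz and its restriction to each ball is definable in a polynomially bounded o-minimal structure, fixed throughout (see [11]). Locally Lipschitz semialgebraic and subanalytic functions are examples. So are all functions built from analytic ones by finitely many compositions, maxima and minima.

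For a maximal monotone operator $A$ with a zero, Xu [18] studied the following anchored form of Rockafellar's PPA [16]:

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{\beta_n}(x_n)+e_n,\qquad n\ge0.\tag{1}$$

Boikanyo and Moroşanu [4] proved strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\|e_n\|/\alpha_n\to0$ and $\beta_n\to\infty$. Thus a suitable anchoring term absorbs any errors that tend to zero. They asked about bounded $\beta_n$, and the case $\liminf\beta_n>0$ is treated by Wang and Cui [17].

We ask whether this principle survives when there is no monotonicity and the resolvent of the whole operator is unavailable. To minimize an average of many functions, one usually treats one summand at a time, by a proximal step [3] or a subgradient step, with $\beta_n\to0$. The objective then need not decrease, so the convergence theory of descent methods [1] does not apply.

For such methods, differential inclusion arguments locate the cluster points [2,7,10]; see [6] for persistent errors. The convergence of the whole sequence is harder. For smooth functions satisfying a Łojasiewicz inequality and $\beta_n=n^{-b}$, it is known for $2/3<b\le1$ under random selection and for $1/2<b\le1$ under reshuffling; see [15] and its references. For nonsmooth tame functions, Lai and Song [14] proved it for the deterministic subgradient method with steps of order $1/n$.

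Our purpose is to show that an anchor removes the need for rapidly decreasing steps. Suppose, for instance, that the summands are tame and

$$\beta_n=(n+2)^{-b},\qquad \alpha_n=(n+2)^{-a},\qquad b<a<2b,\qquad a\le1,\qquad \|e_n\|/\alpha_n\to0.$$

Then Theorem 1 gives convergence of bounded iterates for almost every $u$, almost surely in the random case. Every $b\in(0,1)$ is allowed, and the range of $a$ depends neither on the functions nor on the dimension.

The main tool is an energy inequality that holds over long time intervals with an error almost as small as one step (Lemma 3). Its proof uses enlargements of the subdifferential modelled on Goldstein's [12] and on the transportation formula for monotone operators [9]. Neighbourhoods of strata with different radii appear in [14]. The slow motion towards the anchor, which ends our proof, was described in [8] for smooth gradient flows under a Morse–Bott assumption.

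## 2 Main result

Let $f_1,\dots,f_N$ be tame functions on $\mathbb R^d$, and put

$$f=\frac1N\sum_{i=1}^Nf_i,\qquad A=\frac1N\sum_{i=1}^N\partial f_i,\qquad F=A^{-1}(0).$$

We call the points of $F$ critical. One has $\partial f\subset A$, with equality if $N=1$ or if the $f_i$ are Clarke regular. Given $\alpha_n\in(0,1)$ and $\beta_n>0$, consider the algorithm

$$x_{n+1}=\alpha_nu+(1-\alpha_n)y_n+e_n,\qquad y_n=x_n-\beta_ng_n,\qquad g_n\in\partial f_{i_n}(y_n)\cup\partial f_{i_n}(x_n).\tag{2}$$

The first choice of $g_n$ is the proximal step $y_n\in J_{\beta_n}^{\partial f_{i_n}}(x_n)$, and the second is a subgradient step.

The selection is called *cyclic* if each block $i_{mN},\dots,i_{mN+N-1}$ is a permutation of $1,\dots,N$. The permutation may vary with $m$. The selection is called *random* if there is a filtration $\{\mathcal F_n\}$ such that $x_n$ is $\mathcal F_n$-measurable, $i_n$ and $g_n$ are $\mathcal F_{n+1}$-measurable, and $i_n$ is uniformly distributed and independent of $\mathcal F_n$. The parameters $u,\alpha_n,\beta_n$ are deterministic.

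We use the standard facts of o-minimal geometry [11]: the monotonicity theorem, definable choice, decomposition into $C^2$ cells, and the dimension formulas for fibres and for the frontier $\overline S\setminus S$. A *definable family* is the collection of fibres of one definable set. The constructions just listed can be made with parameters, so they take definable families to definable families.

By a *curve* we mean a definable map on a subset of $\mathbb R$, not necessarily continuous. In a definable family of curves $h$, each coordinate is $C^1$ and monotone on each of a bounded number of intervals, which cover the domain up to finitely many points. Changing variables on these intervals gives

$$\int\psi(\|h(s)\|)\,\|h'(s)\|\,ds\le C\int_0^{\sup\|h\|}\psi(t)\,dt\tag{3}$$

for every nonincreasing $\psi\ge0$, with $C$ depending only on the family.

By [5, Corollary 9], each ball has a finite definable stratification such that every element of $\partial f_i(x)$ projects onto the gradient of $f_i$ along the stratum of $x$. Hence every bounded curve $y$ satisfies

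$$(f_i\circ y)'(s)=\langle w,y'(s)\rangle\quad\text{for all }w\in\partial f_i(y(s)),\tag{4}$$

except at finitely many $s$.

Fix a closed ball $B=B(0,r)$, and let $L$ be a Lipschitz constant of all the $f_i$ on $B(0,r+2)$. For $x\in B$ and $0<\eta\le1/2$, define

$$\begin{aligned}
A_0^\eta(x)&=\frac1N\sum_{i=1}^N\operatorname{conv}\partial f_i\big(B(x,\eta)\big),\\
A_{K+1}^\eta(x)&=\operatorname{conv}\big\{w:\ w\in A_K^\eta(y)\text{ for some }y\in B\text{ with }|f(y)-f(x)|+\|y-x\|\,\|w\|\le\eta\big\}.
\end{aligned}$$

These sets are bounded by $L$ and increase with $K$ and $\eta$. For fixed $K$ they form a definable family, by Carathéodory's theorem. Our first lemma says that they almost obey the chain rule.

**Lemma 1** *Fix $K$ and a definable family of curves $(x,w)$, having $\eta$ among its parameters, such that $w(s)\in A_K^\eta(x(s))$. Then, with one constant $C$ for the whole family,*

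$$\int\big|(f\circ x)'-\langle w,x'\rangle\big|\,ds\le C\eta\log(1/\eta).$$

*Proof* The integrand is convex in $w$. By Carathéodory's theorem and definable choice, it suffices to treat one term of each convex combination in the definition of $A_K^\eta$.

For $K=0$ such a term is $w\in\partial f_i(y)$ with $\|y-x\|\le\eta$. By (4),

$$\big|(f_i\circ x)'-\langle w,x'\rangle\big|\le\big|(f_i\circ x-f_i\circ y)'\big|+L\|(x-y)'\|.$$

The integral of the right side is at most $C\eta$, by (3) with $\psi=1$. Now average over $i$.

In passing from $K$ to $K+1$, a term is $w\in A_K^\eta(y)$ with $|f(y)-f(x)|+\|y-x\|\|w\|\le\eta$. We have

$$\big|(f\circ x)'-\langle w,x'\rangle\big|\le\big|(f\circ y)'-\langle w,y'\rangle\big|+\big|(f\circ x-f\circ y)'\big|+\|w\|\,\|(x-y)'\|.$$

Use the induction hypothesis for the first term, (3) with $\psi=1$ for the second, and (3) with $\psi(t)=\min\{L,\eta/t\}$ for the third. □

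The next lemma places long averages of subgradients in these sets.

**Lemma 2** *Let $I$ be a compact interval, $x:I\to B$, and let $v(t)\in A_0^\eta(x(t))$ be measurable. Suppose that for all $s<t$ in $I$,*

$$|f(x(t))-f(x(s))|\le\eta,\qquad\|x(t)-x(s)\|^2\le\eta(t-s),\qquad\Big\|\int_s^tv\Big\|^2\le\eta(t-s).$$

*If $M\ge1$ and $K\ge0$ are integers with $0<|I|\le\eta M^K$ and $2M\eta\le1/2$, then the mean of $v$ over $I$ belongs to $A_K^{2M\eta}(x(t))$ for every $t\in I$.*

*Proof* If $K=0$, then $x(I)$ has diameter at most $\eta$. So $v$ takes its values in the compact convex set $A_0^{2\eta}(x(t))$.

If $K\ge1$, divide $I$ into $M$ equal parts. By induction, the mean $w$ over one part lies in $A_{K-1}^{2M\eta}(y)$, where $y$ is any value of $x$ on that part. Moreover,

$$|f(y)-f(x(t))|+\|y-x(t)\|\,\|w\|\le\eta+\sqrt{\eta|I|}\,\sqrt{\eta M/|I|}\le2M\eta.$$

Averaging over the parts proves the claim. □

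We can now prove the energy inequality.

**Lemma 3** *For every $\varepsilon\in(0,1/4)$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $0\le\gamma\le1$, and let $I$ be a compact interval with $|I|\le1/\delta$. Let $x:I\to B$ be Lipschitz, let $v(t)\in A_0^\delta(x(t))$ be measurable, and suppose that*

$$\Big\|x(t)-x(s)+\int_s^tv\Big\|\le\sqrt{\delta(t-s)}+\gamma(t-s)\quad\text{for all }s<t\text{ in }I.\tag{5}$$

*Then for all $s<t$ in $I$,*

$$Q(s,t):=f(x(t))-f(x(s))+\frac{\|x(t)-x(s)\|^2}{4(t-s)}-6\gamma^2(t-s)\le\delta^{1-3\varepsilon}.$$

*Proof* Suppose that there are counterexamples with arbitrarily small $\delta$. Below, $C$ and $c$ denote positive constants independent of the counterexample, and $o(\cdot)$ refers to $\delta\to0$.

*Step 1: Rescaling.* Since $x$ is Lipschitz, $Q$ extends continuously by zero to $s=t$. Let $(t_0,t_0+T)$ maximize $Q(s,t)/(t-s+\delta)^\varepsilon$, and put $Q_*=Q(t_0,t_0+T)$. Since $|I|\le1/\delta$, we have $Q_*\ge\delta^{1-\varepsilon}/2$. By (5), $Q_*\le C(T+\delta)$, so $T\ge c\delta^{1-\varepsilon}$. Set

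$$E=Q_*+\frac{\|x(t_0+T)-x(t_0)\|^2}{8T}+3\gamma^2T,\qquad\omega=\max\{\delta/T,\delta/E\}\le C\delta^\varepsilon.$$

The displacement in this formula is at most $\min\{2r,(L+2)T\}$. Together with $Q_*>0$, this gives $E\le C$. For $t\in[0,1]$ define

$$X(t)=\frac{x(t_0+Tt)-x(t_0)}{\sqrt{ET}},\qquad Y(t)=\frac{f(x(t_0+Tt))-f(x(t_0))}{E},\qquad V(t)=\sqrt{T/E}\;v(t_0+Tt).$$

Put $\bar\gamma=\gamma\sqrt{T/E}$, $a=X(1)/2$, $b=\|a\|^2/2+3\bar\gamma^2$, and

$$G(t)=Y(t)+\langle a,X(t)\rangle-bt.$$

The choice of $E$ gives $G(0)=0$, $G(1)=1$ and $b\le1$. Write $\Delta$ for increments over a subinterval of $[0,1]$. Then (5) yields

$$\Big\|\Delta X+\int V\Big\|\le\sqrt{\omega\,\Delta t}+\bar\gamma\,\Delta t.\tag{6}$$

By maximality, $\Delta Y+\|\Delta X\|^2/(4\Delta t)-6\bar\gamma^2\Delta t\le(\Delta t+\omega)^\varepsilon$. Since $\langle a,\Delta X\rangle\le\|\Delta X\|^2/(8\Delta t)+2\|a\|^2\Delta t$, we obtain

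$$\Delta G+\frac{\|\Delta X\|^2}{8\Delta t}\le5(\Delta t+\omega)^\varepsilon.\tag{7}$$

*Step 2: A chain of exceptional sets.* For an integer $K$, put $M=\lceil\delta^{-2/K}\rceil$, $R_{-1}=1$, and

$$\tau_j=(R_{j-1}/M^4)^{1/\varepsilon},\qquad R_j=\tau_j^{2/\varepsilon},\qquad\eta_j=ER_{j-1}/M^2,\qquad0\le j\le d.$$

Then $R_d=M^{-m}$, where $m$ depends only on $d$ and $\varepsilon$. Fix $K\ge4m/\varepsilon$. For small $\delta$ we have $\omega\le R_d$ and $\delta\le\eta_j\le1/2$. Also $\log(1/\delta)=o(M)$.

Let $\Gamma_d\subset\mathbb R^{d+1}$ be the graph of $f|_B$ in the rescaled coordinates $(X,Y)$. If $P\in\Gamma_d$ corresponds to $x\in B$, put

$$\mathcal A_j(P)=\sqrt{T/E}\;A_{K+1}^{\eta_j}(x).$$

We construct sets $\Gamma_j\subset\Gamma_d$ of dimension at most $j$ by descending induction.

Suppose that $\Gamma_j$ is given, with $j\ge1$, and write $R=R_{j-1}$. Decompose $\Gamma_j$ into cells so that each $j$-dimensional cell has the form $\Phi(U)$. Here $U\subset\mathbb R^j$ is open, $\Phi$ is a $C^2$ inverse of the projection onto some $j$ coordinates, and the entries of $D\Phi$ are bounded by $1$. To arrange this, sort the smooth points according to which $j\times j$ minor of a basis of the tangent space is largest in absolute value, decompose again, and use Cramer's rule.

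For such a cell, let $Z_i$ be the set of $z\in U$ at which

$$\max_l\|\partial_i\partial_l\Phi(z)\|>M/R\qquad\text{or}\qquad\big|\langle(W,-1),\partial_i\Phi(z)\rangle\big|>1/M\ \text{ for some }W\in\mathcal A_j(\Phi(z)).$$

Put $Z=\bigcup_iZ_i$. Let $\Gamma_{j-1}$ be the union of the cells of dimension less than $j$, the frontiers of the other cells, and the sets $\Phi(U\cap\operatorname{bd}Z)$. Its dimension is less than $j$. Finally, the cells of $\Gamma_0$ are points, and we put $\Gamma_{-1}=\emptyset$.

The quantities $x(t_0),E,T,M,R_j$ enter this construction only as parameters. All the sets therefore belong to definable families independent of the counterexample. In particular, the number of cells is bounded.

On a line parallel to the $i$th axis, apply (3) to $\partial_l\Phi$, and apply Lemma 1 to $\Phi$ with a definable choice of $W$. It follows that $Z_i$ meets the line in a set of length at most

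$$CR/M+CM(\eta_j/E)\log(1/\delta)=o(R).\tag{8}$$

Now let $P=\Phi(z)$ satisfy $\operatorname{dist}(P,\Gamma_{j-1})\ge R/2$. Since $D\Phi$ is bounded, a ball $B(z,cR)$ lies in $U$ and misses $\operatorname{bd}Z$. By (8) and Fubini's theorem this ball is not contained in $Z$, so it is disjoint from $Z$.

If $P'=\Phi(z')$ and $\|P'-P\|\le cR$, Taylor's formula shows that the vector $(\zeta,\zeta_0)=D\Phi(z)(z'-z)\in\mathbb R^d\times\mathbb R$ satisfies

$$\|P'-P-(\zeta,\zeta_0)\|\le\frac{CM}{R}\|P'-P\|^2,\qquad|\zeta_0-\langle W,\zeta\rangle|\le\frac CM\|P'-P\|\quad\text{for }W\in\mathcal A_j(P).\tag{9}$$

For $j=0$, two points of one cell coincide, and (9) holds with the zero vector.

*Step 3: Two points near one cell.* For $\ell\in[0,1/2]$, let $t(\ell)$ be the last time at which $G=\ell$, and let $P(\ell)=(X,Y)(t(\ell))$. The function $t(\ell)$ is strictly increasing.

For each $\ell$, take the least $j$ with $\operatorname{dist}(P(\ell),\Gamma_j)<R_j$. Then $P(\ell)$ is within $R_j$ of a point that lies in a $j$-dimensional cell of $\Gamma_j$ and has distance at least $R_{j-1}/2$ from $\Gamma_{j-1}$. A single $j$ and a single cell serve for a set of levels $\ell$ of outer measure at least $c$. Fix them, and write $\tau=\tau_j$ and $R=R_{j-1}$.

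Divide the range of $\ell+t(\ell)$ into intervals of length $\tau$. By the pigeonhole principle, our set contains levels $\ell<\ell'$ with

$$c\tau\le\ell'-\ell\le\tau,\qquad h:=t(\ell')-t(\ell)\le\tau.\tag{10}$$

We have $h\ge R_j$, since otherwise (7) would give $\ell'-\ell\le10\tau^2$.

As $G(1)=1$, inequality (7) also gives $t(\ell)+\tau\le1$. On $[t(\ell),t(\ell)+\tau]$ we have $\ell\le G\le\ell+10\tau^\varepsilon$. By (6) and (7), every subinterval therefore satisfies

$$\|\Delta X\|^2\le C\tau^\varepsilon\Delta t,\qquad\Big\|\int V\Big\|^2\le C\tau^\varepsilon\Delta t,\qquad|\Delta Y|\le C\tau^\varepsilon.$$

Let $W_1$ and $W_2$ be the means of $V$ over $[t(\ell),t(\ell)+\tau]$ and $[t(\ell),t(\ell')]$. Then $\|W_1\|\le C\tau^{-1/2}$ and $\|W_2\|\le CR_j^{-1/2}$.

Apply Lemma 2 in the original coordinates with $\eta=C\tau^\varepsilon E$. This is allowed because $\eta\ge\delta$, $|I|\le\delta M^K$ and $2M\eta\le\eta_j$. It shows that $\sqrt{E/T}\,W_1$ and $\sqrt{E/T}\,W_2$ lie in $A_K^{\eta_j}(x(t_0+Tt(\ell)))$.

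Let $P,P'$ be the points of the cell associated with $P(\ell),P(\ell')$. Since $R_j+CR_j^{1/2}\le\eta_j/E$, the definition of $A_{K+1}^{\eta_j}$ gives $W_1,W_2\in\mathcal A_j(P)$.

*Step 4: The contradiction.* Take increments over $[t(\ell),t(\ell')]$, and put $\rho=\|\Delta X\|\le C\tau^{1/2}$. We have

$$\ell'-\ell=\Delta Y+\langle a,\Delta X\rangle-bh.\tag{11}$$

Hence $\|P'-P\|\le C(\tau+\rho)=o(R)$, and (9) applies. As $M/R=M^{-3}\tau^{-\varepsilon}$, it gives

$$\|(\Delta X,\Delta Y)-(\zeta,\zeta_0)\|\le\theta:=\tau^{-1/4}(\tau^2+\rho^2),\qquad|\zeta_0-\langle W_i,\zeta\rangle|\le\frac CM(\tau+\rho),\quad i=1,2.$$

Suppose first that $\rho<8\theta$. Since $\tau^{-1/4}\rho=o(1)$, both $\rho$ and $\theta$ are $O(\tau^{7/4})$. Using $W_1$ in (11), we find $\ell'-\ell\le C\tau^{5/4}+C\tau/M=o(\tau)$, contrary to (10).

Thus $\theta\le\rho/8$. By (6),

$$\langle W_2,\zeta\rangle\le-\frac{7\rho^2}{8h}+\frac98\rho\Big(\sqrt{\omega/h}+\bar\gamma\Big)\le-\frac{5\rho^2}{8h}+3\omega+3\bar\gamma^2h.$$

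Also $\langle a,\Delta X\rangle\le\rho^2/(2h)+\|a\|^2h/2$. Insert these bounds in (11). Using the definition of $b$ and $h\le\tau$, we get

$$\ell'-\ell\le-\frac{\rho^2}{8\tau}+3\omega+\theta+\frac CM(\tau+\rho)\le-\frac{\rho^2}{8\tau}+o(1)\Big(\tau+\frac{\rho^2}{\tau}\Big)\le o(\tau).$$

This again contradicts (10). □

The last lemma concerns small elements of the enlargements. Part (a) adapts the curve argument behind Kurdyka's inequality [13].

**Lemma 4** *Fix $K$ and a rational $\rho>0$.*

*(a) There are a finite set $\mathcal C\subset\mathbb R$ and $\sigma>0$ such that, for all small $\mu>0$,*

$$w\in A_K^{\mu^{1+\rho}}(x),\quad\|w\|\le\mu\quad\Longrightarrow\quad\operatorname{dist}(f(x),\mathcal C)\le\mu^{1+\sigma}.$$

*(b) For any finite $\mathcal C\subset\mathbb R$, put*

$$\mathcal N_\mu=\big\{(x,\nu):\ x\in B,\ \operatorname{dist}(f(x),\mathcal C)\le\mu^{1+\rho},\ \mu\nu\in A_K^{\mu^{1+\rho}}(x)\big\}.$$

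*Let $\mathcal N$ be the set of limits of points of $\mathcal N_\mu$ along sequences $\mu\to0$. Then $B$ has a finite partition into definable $C^1$ manifolds, each contained in $F$ or disjoint from $F$, such that $\nu\perp T_p$ for all $(p,\nu)\in\mathcal N$. Here $T_p$ is the tangent space at $p$ to the manifold containing $p$.*

*Proof* (a) Let $\mathcal V(\mu)$ be the set of values $f(x)$ over all pairs $(x,w)$ satisfying the hypothesis. These sets increase with $\mu$, and we may assume that none is empty. Choose such a pair definably for each $s\in\mathcal V(\mu)$, with $f(x(s))=s$. Lemma 1 and (3) show that $\mathcal V(\mu)$ has length at most $C\mu$. So the definable set $\mathcal C=\bigcap_{\mu>0}\overline{\mathcal V(\mu)}$ is null, hence finite.

Now choose definably a pair $(x(\mu),w(\mu))$ satisfying the hypothesis, for which $\operatorname{dist}(f(x(\mu)),\mathcal C)$ is at least half its supremum. For small $\mu$ the curve $x$ is $C^1$. It has a limit $p$ as $\mu\to0$, and $f(p)\in\mathcal C$. Polynomial boundedness gives $\|x(\mu)-p\|\le C\mu^{\sigma_1}$ for some $\sigma_1>0$. By Lemma 1 and (3), applied on $[\mu/2,\mu]$,

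$$|f(x(\mu))-f(x(\mu/2))|\le C\mu^{1+\rho}\log(1/\mu)+C\mu^{1+\sigma_1}.$$

Summing over $\mu,\mu/2,\mu/4,\dots$ proves (a) for any $\sigma<\min\{\rho,\sigma_1\}$.

(b) The set $\mathcal N$ is definable. Let $(p(s),\nu(s))$, $s\in[0,1]$, be a curve in it. We claim that $\langle\nu,p'\rangle=0$ almost everywhere.

For each $s$, the distance from $(p(s),\nu(s))$ to $\mathcal N_\mu$ is a definable function of $\mu$ with lower limit zero, so it tends to zero. We can thus choose a definable family of curves $(x_\mu,\nu_\mu)$ in $\mathcal N_\mu$ converging pointwise to $(p,\nu)$.

The values of $f\circ x_\mu$ lie within $\mu^{1+\rho}$ of $\mathcal C$, so $\int|(f\circ x_\mu)'|\le C\mu^{1+\rho}$. Lemma 1 then gives $\int|\langle\nu_\mu,x_\mu'\rangle|\to0$. For each $\eta>0$, (3) bounds the integral of $\|x_\mu'-p'\|$ over the set $\{\|x_\mu-p\|\le\eta\}$ by $C\eta$. The measure of the complement of this set tends to zero. Hence $x_\mu'\to p'$ in measure, and the claim follows.

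Let $S\subset B$ be a $C^1$ cell. Call $p\in S$ bad if there is $(p,\nu)\in\mathcal N$ with $\nu$ not normal to $S$. The bad points form a set of dimension less than $\dim S$. Otherwise, in a chart of $S$, there would be an open set and one coordinate direction with which some such $\nu$ has nonzero product at every point. Definable choice along a coordinate segment would then contradict the claim.

Start with a cell decomposition of $B$ compatible with $F$. From each cell remove the closure of its bad set, decompose the removed part into cells, and repeat. The dimension drops each time, so the process ends with the required partition. □

These lemmas lead to the convergence theorem.

**Theorem 1** *Let $f_1,\dots,f_N$ be tame. There is a Lebesgue null set $\Sigma\subset\mathbb R^d$, depending only on these functions, with the following property. Let $u\notin\Sigma$. Assume that $\{\beta_n\}$ and $\{\lambda_n\}:=\{\alpha_n/\beta_n\}$ are nonincreasing and tend to zero, that $\sum_{n=0}^\infty\alpha_n=\infty$ and $\|e_n\|/\alpha_n\to0$, and that for some $\kappa_0>0$*

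*(i) either the selection is cyclic and $\beta_n=O(\lambda_n^{1+\kappa_0})$,*

*(ii) or the selection is random and $\beta_n\log n=O(\lambda_n^{1+\kappa_0})$.*

*Then a bounded sequence $\{x_n\}$ generated by (2) converges to a point of $F$. In case (ii) this holds almost surely on the event that $\{x_n\}$ is bounded.*

*Proof* If $\{x_n\}$ is bounded, so is $\{y_n\}$. Fix an integer $r$ and a rational $\kappa$ with $0<\kappa<\min\{\kappa_0,1\}$, and consider sequences for which all $x_n,y_n$ lie in $B=B(0,r)$. It suffices to find a null set of anchors for each of the countably many pairs $(r,\kappa)$. There are four steps, in which the constants $C$ may depend on the sequence.

*Step 1: Passage to continuous time.* Put $t_n=\sum_{j<n}\beta_j$, so that $t_n\to\infty$. Let $x(t)$ be the piecewise affine function with $x(t_n)=x_n$. Other sequences are viewed as functions that are constant on $[t_n,t_{n+1})$. For any splitting $g_n=v_n+\xi_n$, (2) reads

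$$x'(t)=-v(t)-\xi(t)+\lambda(t)\big(u-x(t)+o(1)\big).\tag{12}$$

Throughout the proof, $k$ is a large integer and $\mu=2^{-k}$. Let $s_k=t_n$, where $n$ is the first multiple of $N$ with $\lambda_n\le\mu$. Then $\lambda(t)\le\mu$ for $t\ge s_k$, and $\lambda(t)>\mu$ for $t<s_k-1$. We choose the splitting so that

$$v(t)\in A_0^{\mu^{1+\kappa}}(x(t)),\qquad\Big\|\int_s^t\xi\Big\|^2\le\mu^{1+\kappa}(t-s)\qquad\text{for }s_k\le s\le t\le s+1/\mu.\tag{13}$$

In case (i), let $v_n$ be the mean of $g$ over the block containing $n$. After time $s_k$, each step has length $O(\mu^{1+\kappa_0})$, which gives the first assertion. The partial sums of $\{\xi_n\}$ are bounded and $\{\beta_n\}$ is nonincreasing. Summation by parts gives $\|\int_s^t\xi\|\le C\mu^{1+\kappa_0}$. This norm is also at most $2L(t-s)$, and multiplying the two bounds gives the second assertion.

In case (ii), first modify $g_n$ outside the event under consideration. Replace it by $0$ if $x_n\notin B$, and by the element of least norm of $\partial f_{i_n}(x_n)$ if $x_n\in B$ but $y_n\notin B$. Put $v_n=\mathbb E[g_n\mid\mathcal F_n]$. For large $n$, comparison of support functions shows that $v_n\in A_0^{L\beta_n}(x_n)$ when $x_n\in B$. This gives the first assertion.

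The $\xi_n$ are martingale differences bounded by $2L$. For each $m\ge2$ and $l\ge0$, apply the maximal Azuma–Hoeffding inequality to the indices $n$ with $2^l\beta_m^2\le\sum_{j=m}^n\beta_j^2<2^{l+1}\beta_m^2$. Outside an event of probability at most $2d\,(m(l+2))^{-2}$, all these $n$ satisfy

$$\Big\|\sum_{j=m}^n\beta_j\xi_j\Big\|^2\le C\log\big(m(l+2)\big)\sum_{j=m}^n\beta_j^2.$$

By the Borel–Cantelli lemma, almost surely this holds for all large $m$ and all $l$.

If $m,\dots,n$ are the complete steps in $[s,t]$, then $\sum_{j=m}^n\beta_j^2\le\beta_m(t-s)\le1$, so $l\le2\log_2(1/\beta_m)$. The right side above is therefore at most

$$C\beta_m\big(\log m+\log(1/\beta_m)\big)(t-s)=o(\mu^{1+\kappa})(t-s).$$

The incomplete steps at the two ends contribute a vector of squared norm at most $C\mu^{1+\kappa_0}(t-s)$. This proves (13). The rest of the proof is deterministic.

Put $\varphi(t)=f(x(t))$. Apply Lemma 3 with $\delta=\mu^{1+\kappa}$, $\gamma=C\mu$ and a sufficiently small $\varepsilon$. We obtain

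$$\varphi(t)-\varphi(s)+\frac{\|x(t)-x(s)\|^2}{4(t-s)}\le C\mu^2(t-s)+\mu^{1+\kappa/2}\qquad\text{for }s_k\le s<t\le s+1/\mu.\tag{14}$$

We shall use the following consequence twice. Fix $0<\rho\le\kappa/2$, and suppose that $J=[s,t]\subset[s_k,\infty)$ satisfies

$$\tfrac12\mu^{\rho-1}\le|J|\le\mu^{\rho-1},\qquad\varphi(s)-\varphi(t)\le8\mu^{1+\rho}.$$

Then the mean $w_J$ of $v$ over $J$ and the set $x(J)$ satisfy

$$\operatorname{diam}x(J)\le C\mu^\rho,\qquad\|w_J\|\le C\mu,\qquad w_J\in A_{\lceil8/\rho\rceil}^{\mu^{1+\rho/2}}(x(s)).\tag{15}$$

Indeed, by (14), $\varphi$ rises by at most $C\mu^{1+\rho}$ on any subinterval of $J$. Its net decrease over $J$ is at most $8\mu^{1+\rho}$, so its oscillation on $J$ is at most $C\mu^{1+\rho}$. Now (12)–(14) give the three inequalities in Lemma 2 with $\eta=C\mu^{1+\rho}$. They imply the first two bounds in (15). The inclusion follows from Lemma 2 with $M=\lceil\mu^{-\rho/4}\rceil$.

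*Step 2: The values converge faster than the regularization.* Take $\rho=\kappa/2$ in (15), and apply Lemma 4(a) with exponent $\kappa/4$ and with $C\mu$ in place of $\mu$. After decreasing $\sigma$, we obtain a finite set $\mathcal C$ and a rational $\sigma\in(0,\kappa/2)$, depending only on the $f_i$, $r$ and $\kappa$, with the following property. Put $h=\mu^{\kappa/2-1}$. For every $t\ge s_k$,

$$\operatorname{dist}(\varphi(t),\mathcal C)\le\mu^{1+\sigma}\qquad\text{or}\qquad\varphi(t+h)\le\varphi(t)-\mu^2h.\tag{16}$$

By (14), $\varphi$ rises by at most $\mu^{1+\sigma}$ on $[t,t+h]$.

Consequently, any level $b$ with $\operatorname{dist}(b,\mathcal C)>2\mu^{1+\sigma}$ is a barrier. If $\varphi(t)\le b$ at some $t\ge s_k$, then $\varphi(t+jh)\le b$ for all integers $j\ge0$, and $\varphi\le b+\mu^{1+\sigma}$ on $[t,\infty)$. Taking $b\notin\mathcal C$ above $\liminf\varphi$ and letting $k\to\infty$, we see that $\varphi$ has a limit $c$. Since $\varphi$ is bounded, (16) forces $c\in\mathcal C$.

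The barrier $c-3\mu^{1+\sigma}$ shows that $\varphi>c-3\mu^{1+\sigma}$ on $[s_k,\infty)$. Above the barrier $c+3\mu^{1+\sigma}$, the second alternative in (16) holds. Put $T_k=\mu^{\sigma-1}$. It follows that if $\varphi(t)\le c+16\mu^{1+\sigma}$ at some $t\ge s_k$, then $\varphi\le c+4\mu^{1+\sigma}$ on $[t+14T_k,\infty)$.

Fix a large $k_0$ and a sufficiently large $s'_{k_0}\ge s_{k_0}$, and define $s_k'=\max\{s_k,s_{k-1}'\}+14T_k$ for $k>k_0$. Since $4(2\mu)^{1+\sigma}\le16\mu^{1+\sigma}$ and $T_k$ grows geometrically, induction gives

$$|\varphi(t)-c|\le4\mu^{1+\sigma}\quad\text{for }t\ge s_k',\qquad0\le s_k'-s_k\le CT_k.\tag{17}$$

*Step 3: The slow motion.* Take the partition of $B$ given by Lemma 4(b) for the set $\mathcal C$, with $K=\lceil8/\sigma\rceil$ and exponent $\sigma/2$. It does not depend on $u$ or on the sequence. Let $\Pi_p$ be the orthogonal projection onto $T_p$.

Divide each $[s_k',s_{k+1}']$ into intervals of length between $T_k/2$ and $T_k$. By (17), each of them satisfies (15) with $\rho=\sigma$. For such an interval $J=[s,t]$ put $a_J=\int_J\lambda\le\mu^\sigma$, and call $J$ *regular* if $\lambda>\mu/2$ on it.

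An irregular interval meets $[s_{k+1}-1,s_{k+1}']$. By (17), there are at most $C$ of them for each $k$. Hence the sum of $a_J+\operatorname{diam}x(J)$ over all irregular intervals is finite.

On a regular interval, $a_J\ge\mu^\sigma/4$, whereas $\|\int_J\xi\|\le\mu^{(\kappa+\sigma)/2}=o(a_J)$. Integrating (12) gives

$$x(t)-x(s)=a_J\big(u-x(s)-\nu_J+o(1)\big),\qquad\nu_J=\frac{|J|\,w_J}{a_J}.\tag{18}$$

The vector $\nu_J$ equals $w_J/\mu$ times a number in $[1,2]$, so these vectors are bounded. By (15), (17) and Lemma 4(b), every cluster point $(p,\nu)$ of the pairs $(x(s),\nu_J)$ satisfies $\Pi_p\nu=0$.

Introduce the time $\tau=\int_0^t\lambda$, which tends to infinity because $\sum\alpha_n=\infty$, and write $z(\tau)=x(t)$. Summing (18), we find

$$\|z(\tau')-z(\tau)\|\le C|\tau'-\tau|+o(1)\qquad\text{as }\tau,\tau'\to\infty.$$

By the Arzelà–Ascoli argument, any sequence of translates $z(\tau_m+\cdot)$ with $\tau_m\to\infty$ has a subsequence converging locally uniformly on $[0,\infty)$ to a Lipschitz function $\bar z$.

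Fix $\tau_0$ and put $p=\bar z(\tau_0)$. By the property of the cluster points, $\Pi_p\nu_J$ is arbitrarily small for all sufficiently late regular intervals with $x(s)$ sufficiently near $p$. Summing (18) and passing to the limit gives

$$\Pi_p\big(\bar z(\tau)-\bar z(\tau_0)\big)=(\tau-\tau_0)\,\Pi_p(u-p)+o(|\tau-\tau_0|).$$

For almost every $\tau_0$, the derivative $\bar z'(\tau_0)$ exists and $\tau_0$ is not isolated among the times spent by $\bar z$ in the manifold containing $p$. At such a time $\bar z'(\tau_0)\in T_p$. Therefore, almost everywhere,

$$\bar z'=\Pi_{\bar z}(u-\bar z),\qquad\frac{d}{d\tau}\|\bar z-u\|^2=-2\|\bar z'\|^2.\tag{19}$$

*Step 4: Convergence.* Let $S(u)=\{p\in B:\ u-p\perp T_p\}$. The definable set $\{(p,\nu):p\in B,\ \nu\perp T_p\}$ has dimension $d$. So the map $(p,\nu)\mapsto p+\nu$ has finite fibres outside a set of dimension less than $d$. We exclude this null set of anchors, and $S(u)$ is then finite.

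Put $q(\tau)=\|z(\tau)-u\|$, and suppose that $q$ has no limit. Choose $b<b'$ strictly between its lower and upper limits, with $b\ne\|p-u\|$ for all $p\in S(u)$. There are intervals $[\tau_m,\tau_m']$, with $\tau_m\to\infty$, on which $q\ge b$, and such that $q(\tau_m)=b$ and $q(\tau_m')=b'$.

Pass to a limit $\bar z$ of $z(\tau_m+\cdot)$. By (19), $\|\bar z-u\|$ is nonincreasing, so $\tau_m'-\tau_m\to\infty$ along the subsequence. Hence $\|\bar z-u\|\equiv b$. By (19) again, $\bar z$ is a constant belonging to $S(u)$, which contradicts the choice of $b$.

Thus $q$ converges, and (19) shows that every limit $\bar z$ is a constant in $S(u)$. The cluster set of the bounded continuous function $z$ is connected and contained in the finite set $S(u)$. So $x(t)$ converges to a point $p\in S(u)$.

Finally, (12) and (13) give $\int_t^{t+1}v\to0$. By (13) and the upper semicontinuity of the $\partial f_i$, we have $\operatorname{dist}(v(t),A(p))\to0$. Since $A(p)$ is compact and convex, $0\in A(p)$. □

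## 3 Concluding remarks

As in [4], the regularization parameters can be fitted to the errors. Here they can also be fitted to the steps.

**Corollary 1** *Let $f_1,\dots,f_N$ be tame. Let $\{\beta_n\}$ be nonincreasing with $\beta_n\to0$ and $\sum\beta_n=\infty$, and under random selection assume also that $\beta_n\log n\to0$. Let $\varepsilon_n\ge0$ satisfy $\varepsilon_n/\beta_n\to0$. Then there is $\{\alpha_n\}\subset(0,1)$, independent of the functions and of $d$, such that the conclusion of Theorem 1 holds for all $u\notin\Sigma$ and all errors with $\|e_n\|\le\varepsilon_n$.*

*Proof* Put $b_n=\beta_n$ in the cyclic case and $b_n=\beta_n\log(n+2)$ in the random case. Take $\alpha_n=\lambda_n\beta_n$, where

$$\lambda_n=c\left(\sup_{j\ge n}\sqrt{b_j+\varepsilon_j/\beta_j}+\frac1{1+\sum_{j<n}\beta_j}\right)$$

and $c>0$ is small enough that $\alpha_0<1$. The second term ensures that $\sum\alpha_n=\infty$. The remaining hypotheses of Theorem 1 hold with $\kappa_0=1$. □

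The condition $\varepsilon_n=o(\beta_n)$ cannot be replaced by $O(\beta_n)$, since errors $e_n=\beta_ne$ in the subgradient method amount to adding a linear function to $f$. The next example shows that one cannot drop the anchor, and cannot take $\kappa_0=0$ in case (i).

*Example 1* Identify $\mathbb R^2$ with $\mathbb C$, and let $S(s,t)=(s,-t)$ and $T(s,t)=(t,s)$. Then $S^2=T^2=I$, and $TS=-ST$ is multiplication by $i$. Consider the semialgebraic functions

$$f_1(x)=\tfrac52\langle Sx,x\rangle,\qquad f_2(x)=\tfrac52\langle Tx,x\rangle,\qquad f_3=-f_1,\qquad f_4=-f_2,\qquad f_5(x)=\max\{\|x\|-1,0\}.$$

Use proximal steps in this order, with $e_n=0$, $\|x_0\|=1$ and any anchor with $\|u\|\le1$. Take

$$\beta_n=\beta_0\big(1+\lfloor n/5\rfloor\big)^{-b},\qquad0<b\le\tfrac12,\qquad0\le\alpha_n\le\beta_n^2,$$

where $\beta_0$ is small. In a block with step $\beta$, the product of the first four resolvents is

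$$\frac{(I+5\beta T)(I+5\beta S)(I-5\beta T)(I-5\beta S)}{(1-25\beta^2)^4}=I+50\beta^2(I+TS)+O(\beta^3).$$

Suppose that the last resolvent of the preceding block gave a point $p$ of the unit circle. For the first block take $p=x_0$. At most five anchoring moves, each of length at most $3\beta^2$, occur before the next use of $f_5$. Its resolvent is therefore applied to

$$p\big(1+50(1+i)\beta^2+\omega\big),\qquad|\omega|\le20\beta^2.$$

This point has modulus between $1$ and $1+\beta$, so the resolvent projects it onto the circle. Over the block, the argument increases by an amount between $25\beta^2$ and $70\beta^2$.

Since $\sum\beta_n^2=\infty$, the sequence is bounded and clusters at every point of the circle. For $\alpha_n=\beta_n^2$, all the conditions on the parameters in case (i) hold with $\kappa_0=0$, yet convergence fails for a whole disc of anchors.

The proof of Theorem 1 also locates the limit. It is a stationary point of the distance to $u$ on one of finitely many manifolds that partition $F\cap B$. For fixed $r$, $\kappa$ and $u\notin\Sigma$, this leaves finitely many possible limits, whatever the starting point and the errors. They take the place of the projection $P_Fu$ in the monotone theory. We do not claim that the limit is a local minimizer, and boundedness of the iterates remains an assumption.

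The only properties of $\partial f_i$ that we used are definability, local boundedness, closedness of the graph, nonempty convex values, and (4). Theorem 1 therefore also holds for convex-valued definable conservative fields [7], which model automatic differentiation. In that setting, (2) is the stochastic subgradient method with a vanishing weight decay towards $u$.

Two questions remain open. Is $\beta_n^2/\alpha_n\to0$ enough in case (i)? And does Theorem 1 hold in every o-minimal structure? Polynomial boundedness was used only in Lemma 4(a).

## References

1. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129 (2013)
2. Benaïm, M., Hofbauer, J., Sorin, S.: Stochastic approximations and differential inclusions. SIAM J. Control Optim. **44**, 328–348 (2005)
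3. Bertsekas, D.P.: Incremental proximal methods for large scale convex optimization. Math. Program. **129**, 163–195 (2011)
4. Boikanyo, O.A., Moroşanu, G.: A proximal point algorithm converging strongly for general errors. Optim. Lett. **4**, 635–641 (2010)
5. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572 (2007); arXiv:math/0601530
6. Bolte, J., Le, T., Moulines, É., Pauwels, E.: Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517 (2024)
7. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. **188**, 19–51 (2021)
8. Boursier, E., Pesme, S., Dragomir, R.-A.: A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. arXiv:2505.20172 (2025)
9. Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F.: ε-Enlargements of maximal monotone operators: theory and applications. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43. Kluwer, Dordrecht (1999)
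10. Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Found. Comput. Math. **20**, 119–154 (2020)
11. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
12. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
13. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
14. Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv preprint (2025)
15. Qiu, J., Ma, B., Li, X., Milzarek, A.: A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273 (2024)
16. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
17. Wang, F., Cui, H.: On the contraction-proximal point algorithms with multi-parameters. J. Glob. Optim. **54**, 485–491 (2012)
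18. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
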